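# A Short Convergence Proof for the TV-Hilbert Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aujol and Gilboa extended Chambolle's projection algorithm to discrete total variation denoising with a Hilbert-space fidelity term, defined by a symmetric positive definite operator $K$. Their main convergence theorem covers every step size $0<\tau\le 1/(8\|K^{-1}\|)$. We prove this theorem, endpoint included, by expanding three squares. The proof uses no duality theorem, no Lagrange multipliers, no subsequences and no analysis of equality cases. For the same step sizes and the standard initialization at zero, the same formulas bound the squared error by an explicit $O(1/n)$ quantity that does not depend on the input image.

**Keywords:** image restoration, total variation, Hilbert space, projection, duality gap, convergence rate

## 1. Introduction

Variational denoising recovers an image from an observation $f$ by balancing regularity against closeness to the data. In the TV-Hilbert model of Aujol and Gilboa [5], one minimizes

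$$E(u)=J(u)+\frac{\lambda}{2}\|f-u\|_{\mathcal H}^2, \tag{1}$$

where $J$ is the discrete total variation, $\lambda>0$, and the norm of $\mathcal H$ is defined by an operator $K$. The Rudin-Osher-Fatemi model [14] and the Osher-Sole-Vese model [13] are special cases.

For $K=\mathrm{Id}$, Chambolle [9] introduced a semi-implicit iteration that computes the minimizer; see [10] for an exposition. It was adapted to the $H^{-1}$ norm in [3] and to general $K$ in [5], with a related result in [1]. Hilb and Langer [12] give a version in Hilbert spaces, again starting from a dual problem and its Lagrange multipliers. The projected gradient method is a different iteration for the same problem, and is analyzed in [2, 7, 15].

Our subject is Theorem 1 of [5], which states that the semi-implicit iteration converges when $\tau\le 1/(8\|K^{-1}\|)$. Its authors refer to the report [4] for the proof, which they describe as an adaptation of Chambolle's. The latter is the shortest earlier argument known to us. It has five parts:

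- (a) a descent inequality;
- (b) a study of its equality case, to show that the descent is strict away from fixed points;
- (c) a subsequence argument, to show that cluster points are fixed points;
- (d) optimality conditions and uniqueness for a projection problem, to identify the limit;
- (e) Legendre-Fenchel duality, to return from the projection to (1).

We keep (a) and replace (b)–(e) by two algebraic identities. The key observation is that the computation which keeps the auxiliary variable in the unit disc also measures the duality gap at each pixel. Inserted in the descent inequality, it forces the gap to tend to zero, and the gap bounds the error.

Two of the three steps of our proof are known. The computation in Step 2 is Chambolle's [9, proof of Theorem 3.1]. Step 3 is the standard error estimate by the duality gap (see for instance [6, 15]), which we prove directly. The general plan of bounding the descent from below in terms of the gap comes from the conditional gradient method [11], which was applied to total variation in [8]. Our contribution is to link these two steps through identity (7) below, and to deduce a rate from this link.

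The paper is organized as follows. Section 2 fixes the notation. Section 3 describes the algorithm and proves the theorem. Section 4, which is not needed for that proof, gives the rate. Section 5 contains final remarks.

## 2. Notations

### 2.1. $\mathcal H$ Hilbert Space

Images belong to $X=\mathbb R^{N\times N}$ and vector fields to $X\times X$. On both spaces, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm. At a single pixel we write $a\cdot b$ and $|a|$ for those of $\mathbb R^2$. A sum $\sum$ without indices runs over the $N^2$ pixels.

Let $X_0$ be the space of images with zero mean, and let $A$ be either $X$ or $X_0$. We fix a symmetric positive definite operator $K:A\to A$ and set

$$\langle a,b\rangle_{\mathcal H}=\langle a,Kb\rangle\qquad(a,b\in A).$$

We write $\|K^{-1}\|$ for the Euclidean operator norm of $K^{-1}$ on $A$.

This is the setting of [5]. There, an operator on $X_0$ may formally take values in $X$. However, the algorithm applies $K^{-1}$ to divergences, which fill $X_0$, and this requires $K(X_0)=X_0$.

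When $A=X_0$, the fidelity term is $+\infty$ unless $f-u\in X_0$. Subtracting the mean of $f$ then shifts the minimizer and the iterates $u^n$ below by the same constant, and leaves $p^n$ unchanged. So in both cases we may assume that $f\in A$ and minimize over $A$.

### 2.2. Total Variation Regularization

The discrete gradient is

$$(\nabla u)_{i,j}=(u_{i+1,j}-u_{i,j},\ u_{i,j+1}-u_{i,j}),$$

where a difference is zero if it involves a pixel outside the grid. We set

$$J(u)=\sum|\nabla u|,\qquad \operatorname{div}=-\nabla^*.$$

Constants have zero gradient, so $\operatorname{div}p\in X_0\subset A$ for every field $p$. Each pixel occurs in at most four differences, and $(a-b)^2\le 2a^2+2b^2$. Hence $\|\nabla u\|^2\le 8\|u\|^2$ and, taking adjoints,

$$\|\operatorname{div}p\|^2\le 8\|p\|^2. \tag{2}$$

## 3. A Projection Algorithm

The energy $E$ is continuous, coercive and strictly convex on $A$, so it has a unique minimizer $\hat u$. We put $\hat v=f-\hat u$.

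The algorithm of [5] starts from $p^0=0$ and computes, at each pixel,

$$p^{n+1}=\frac{p^n+w^n}{1+|w^n|},\qquad w^n=\tau\nabla\big(K^{-1}\operatorname{div}p^n-\lambda f\big). \tag{3}$$

Its output is

$$u^n=f-\frac1\lambda K^{-1}\operatorname{div}p^n, \tag{4}$$

so that

$$w^n=-\tau\lambda\nabla u^n. \tag{5}$$

**Theorem 1** (Aujol and Gilboa [5]). *If $0<\tau\le \dfrac{1}{8\|K^{-1}\|}$, then $u^n\to\hat u$ and $\dfrac1\lambda K^{-1}\operatorname{div}p^n\to\hat v$ as $n\to\infty$.*

**Proof.** At each pixel, define

$$\gamma^n=|w^n|-w^n\cdot p^n. \tag{6}$$

We drop the index $n$ and mark the index $n+1$ with a prime.

*Step 1: one pixel.* Expanding $(1+|w|)^2-|p+w|^2$ and using (3) gives

$$(1+|w|)^2\,(1-|p'|^2)=1-|p|^2+2\gamma. \tag{7}$$

If $|p|\le1$, then $0\le\gamma\le2|w|$, and (7) gives $|p'|\le1$. By induction these bounds hold for all $n$. Since $|w|/(1+|w|)\ge\gamma/(2+\gamma)$, identity (7) also gives

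$$|w|^2(1-|p'|^2)\ \ge\ \frac{2\gamma|w|^2}{(1+|w|)^2}\ \ge\ \frac{2\gamma^3}{(2+\gamma)^2}. \tag{8}$$

*Step 2: $\gamma^n$ tends to zero.* Let $d=p'-p$. By (3) and (4), we have $w-d=|w|p'$ and $u'=u-\lambda^{-1}K^{-1}\operatorname{div}d$. Expanding $\|u'\|_{\mathcal H}^2$ and using (5), (2) and the bound on $\tau$, we get

$$\begin{aligned}
\tau\lambda^2\big(\|u\|_{\mathcal H}^2-\|u'\|_{\mathcal H}^2\big)
&=2\langle w,d\rangle-\tau\langle\operatorname{div}d,K^{-1}\operatorname{div}d\rangle\\
&\ge 2\langle w,d\rangle-\|d\|^2\\
&=\|w\|^2-\|w-d\|^2=\sum|w|^2(1-|p'|^2).
\end{aligned} \tag{9}$$

Thus the nonnegative sequence $\|u^n\|_{\mathcal H}^2$ is nonincreasing, and its increments tend to zero. The last member of (8) is a strictly increasing function of $\gamma\ge0$ that vanishes at $0$. Therefore $\gamma^n\to0$ at every pixel.

*Step 3: $\gamma^n$ bounds the error.* For $z\in A$, (4) gives $\langle\nabla z,p\rangle=-\lambda\langle z,f-u\rangle_{\mathcal H}$. Expanding the squares, we obtain

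$$E(z)=\frac\lambda2\big(\|f\|_{\mathcal H}^2-\|u\|_{\mathcal H}^2\big)+\frac\lambda2\|z-u\|_{\mathcal H}^2+\sum\big(|\nabla z|+\nabla z\cdot p\big). \tag{10}$$

The last sum is nonnegative because $|p|\le1$. For $z=u$ it equals $(\tau\lambda)^{-1}\sum\gamma$, by (5) and (6). Hence the inequality $E(\hat u)\le E(u^n)$ yields

$$\tau\lambda^2\|\hat u-u^n\|_{\mathcal H}^2\le 2\sum\gamma^n\longrightarrow0 .$$

The second limit in the theorem follows from (4). $\square$

**Remarks.**

1. Convergence holds from any $p^0$ with $|p^0|\le1$ at every pixel, since the proof uses nothing else about $p^0$.

2. The description of $\hat v$ as a projection, which is the starting point in [5, 9], now follows as a consequence. Let $C$ be the compact convex set of all $v_q=\lambda^{-1}K^{-1}\operatorname{div}q$ with $|q|\le1$ at every pixel. Theorem 1 gives $\hat v\in C$. Identity (10) holds with $(q,f-v_q)$ in place of $(p,u)$, so
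$$E(\hat u)\ge\frac\lambda2\big(\|f\|_{\mathcal H}^2-\|f-v_q\|_{\mathcal H}^2\big).$$
Taking $z=u^n$ in (10) and letting $n\to\infty$ shows that equality holds for $v_q=\hat v$. So $\hat v$ is the point of $C$ nearest to $f$ in the $\mathcal H$ norm.

3. For the Osher-Sole-Vese model, $A=X_0$ and $K^{-1}=-\operatorname{div}\nabla$. Then $\|K^{-1}\|\le8$ by (2), and the algorithm converges for $0<\tau\le1/64$.

## 4. Performance Bound

In (8) we discarded the term $1-|p|^2$ of (7). Keeping it gives a rate.

**Theorem 2.** *If $p^0=0$ and $0<\tau\le 1/(8\|K^{-1}\|)$, then for every $f$ and every $n\ge1$,*

$$\|u^n-\hat u\|_{\mathcal H}^2\le\frac{10\,N^2}{\tau\lambda^2\,(n+1)}. \tag{11}$$

**Proof.** Set $s^n=1-|p^n|^2\in[0,1]$ and $S_n=\sum s^n\in[0,N^2]$, and define

$$e_n=2\tau\lambda E(\hat u)-\tau\lambda^2\big(\|f\|_{\mathcal H}^2-\|u^n\|_{\mathcal H}^2\big).$$

By (10) with $z=\hat u$ and with $z=u^n$, and by (9),

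$$\tau\lambda^2\|u^n-\hat u\|_{\mathcal H}^2\le e_n\le2\sum\gamma^n,\qquad e_n-e_{n+1}\ge\sum|w^n|^2s^{n+1}. \tag{12}$$

Identity (7) reads $2\gamma^n=(1+|w^n|)^2s^{n+1}-s^n$. Combining it with (12) gives

$$e_{n+1}\le\sum(1+2|w^n|)\,s^{n+1}-S_n. \tag{13}$$

For $n=0$ we have $S_0=N^2$ and $s^1=(1+2|w^0|)/(1+|w^0|)^2$. Each term of the sum in (13) is then at most $4$, so $e_1\le3N^2$.

For $n\ge1$, we use $2|w^n|\le\frac n2|w^n|^2+\frac2n$ in (13), and then the last inequality of (12):

$$e_{n+1}\le S_{n+1}-S_n+\frac n2\,(e_n-e_{n+1})+\frac{2N^2}{n}.$$

With $V_n=(n+1)e_n-2S_n$, this gives

$$V_{n+1}\le ne_n-2S_n+\frac{4N^2}{n}\le\frac{n}{n+1}\,V_n+\frac{8N^2}{n+1}.$$

Since $V_1\le6N^2$, induction yields $V_n\le8N^2$ for all $n\ge1$. Hence $(n+1)e_n\le10N^2$, and (11) follows from (12). $\square$

## 5. Discussion and Conclusion

The convergence theorem of [5] follows from the three expansions (7), (9) and (10). The first compares the pixelwise gap with the distance of the next iterate from the unit circle. The second shows that this distance, suitably weighted, is controlled by the descent. The third converts the gap into an error bound. The largest allowed step needs no separate treatment, because the term retained in (9) does not depend on any slack in the bound on $\tau$.

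Rates of order $1/n$ are classical for the projected gradient method (see [7]). We are not aware of an earlier statement of (11) for the semi-implicit scheme (3).

For the $L^2$ and $H^{-1}$ models, experiments reported in [9] and [5] suggest convergence for steps up to twice the proved bound. Our argument does not cover that larger range.
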